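\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\tr}{\triangleright}
\newcommand{\hs}{\heartsuit}
\newcommand{\all}{\blacksquare}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LP}{\mathsf{CKPath}}
\newcommand{\LG}{\mathsf{Grid}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\NE}{\textsc{3NExpTime}}
\newcommand{\coNE}{\textsc{co3NExpTime}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\ph}{\mathrm{ph}}
\newcommand{\pph}{\mathrm{pph}}
\newcommand{\bo}{\mathrm{bot}}
\newcommand{\up}{\mathrm{top}}
\newcommand{\num}{\mathrm{num}}
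\newcommand{\ind}{\mathrm{ind}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\ini}{\mathsf{ini}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\flag}{\mathsf{flag}}
\newcommand{\edge}{\mathsf{edge}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\Loops}{\mathsf{Loops}}
\newcommand{\Chain}{\mathsf{Chain}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\Tile}{\mathsf{Tile}}

\begin{document}
\title{The Existence of Craig, Lyndon and Uniform Interpolants in Modal and Conditional Logics of Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several basic non-normal modal and conditional logics lack interpolation, so that interpolants have to be sought one implication at a time. We determine the worst-case cost of this task for the logics with finitely many connectives and finitely many axioms of rank one. In every such logic, the existence of a Craig interpolant is decidable in $\coNE$, the existence of a Lyndon interpolant is decidable in $\Tower$, and the existence of a uniform (Lyndon) interpolant eliminating a given set of variables is a $\Pi^0_1$ problem. We construct one logic of this kind, with connectives of arity up to four, in which all three problems are complete for their classes. The first upper bound holds for all finitely axiomatized non-iterative logics, and there Craig interpolants, when they exist, can be chosen of fourfold exponential length. The second lower bound holds already for an extension of $\mathsf{CK}$ in the usual conditional language, in which the length of Lyndon interpolants therefore has no elementary bound. For $\mathsf{EC}$, $\mathsf{ECN}$, $\mathsf{CEC}$, $\mathsf{CECN}$, $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$, the existence of Craig and of Lyndon interpolants is decidable in polynomial space.\\

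\noindent\textbf{keywords.} non-normal modal logics, conditional logics, interpolant existence, Craig interpolation, Lyndon interpolation, uniform interpolation.
\end{abstract}

\section{Introduction}
Interpolants come in several strengths. A Craig interpolant of $\phi\to\psi$ uses only the variables common to $\phi$ and $\psi$. A Lyndon interpolant also respects their polarities. A uniform interpolant, as in the work of Pitts \cite{Pitts}, serves for all $\psi$ at once, and Kurahashi \cite{Kurahashi} combined the last two requirements. The traditional question is whether a logic always has interpolants of a given kind. Often it does not, and then the answer says nothing about the particular implication for which an interpolant was wanted. One would like to know which implications have interpolants, how to find them, and how large they are.\\

We study these questions for non-normal modal and conditional logics. The weakest of these logics, $\mathsf{E}$ and $\mathsf{CE}$, only allow provably equivalent formulas to be exchanged under $\Box$ and under the conditional $\tr$. Stronger systems are obtained by adding axioms such as
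\[
(C)\quad \Box p\wedge\Box q\to\Box(p\wedge q),\qquad\quad (CEM)\quad (p\tr q)\vee(p\tr\neg q),
\]
see \cite{Chellas}. These axioms are \emph{non-iterative}: no modal connective occurs in the scope of another. They even have \emph{rank one}: in addition, each variable lies in the scope of a modal connective. Lewis \cite{Lewis} proved that all finitely axiomatized non-iterative logics are decidable.\\

Interpolation is less regular in this class than decidability. Uniform interpolation is known for monotone modal logic \cite{SV} and for a range of logics of rank one \cite{Pattinson,SSP}, and Lyndon interpolation for families of monotone logics \cite{Dvorkin}. Our starting point is the paper of Akbar Tabatabai, Iemhoff and Jalali \cite{AIJ}, in which all logics have rank one. They prove uniform Lyndon interpolation for thirteen logics, by a method that treats polarities at almost no extra cost. They also show that $\mathsf{EC}$, $\mathsf{ECN}$, $\mathsf{CEC}$ and $\mathsf{CECN}$ lack Craig interpolation, and that $\mathsf{CKCEM}$ and $\mathsf{CKCEMID}$ have uniform but not uniform Lyndon interpolation.\\

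The existence of interpolants in logics without interpolation has been studied for fragments of first-order logic \cite{JW}, for logics with nominals \cite{Artale}, and for some normal modal logics, among them the non-iterative logics $\mathsf{Alt}_n$; see the survey \cite{KWZsurvey}. Two results are especially close to ours. Kurucz, Wolter and Zakharyaschev \cite{KWZ} decide the existence of Craig interpolants in a whole class, the finitely axiomatizable extensions of $\mathsf{K4.3}$. Jung, Ko{\l}odziejski and Wolter \cite{JKW} construct Craig interpolants of elementary size in hybrid logics and prove that the existence of uniform interpolants is undecidable there. We know of no such results for non-normal logics.\\

In this paper we treat all logics with finitely many connectives and finitely many axioms of rank one. In each of them the existence of Craig interpolants is in $\coNE$, that of Lyndon interpolants is in $\Tower$, and that of uniform or uniform Lyndon interpolants for a set of variables is in $\Pi^0_1$. None of these bounds can be improved: in a single logic $\LG$ of this class all three problems are complete. Thus the three kinds of interpolants, which come from one construction in \cite{AIJ}, in general lead to an elementary, a decidable but non-elementary, and an undecidable problem. The first gap appears already in a conditional logic $\LP$ extending $\mathsf{CK}$. There, implications that have Craig interpolants of fourfold exponential length may have only non-elementarily long Lyndon interpolants. The upper bound for Craig interpolants needs only non-iterative axioms, and so it extends Lewis's theorem from derivability to interpolation. For the six logics with negative results in \cite{AIJ}, we decide the existence of both Craig and Lyndon interpolants in $\PSpace$. For $\mathsf{EC}$ this is the bound that Vardi \cite{Vardi} gave for derivability.\\

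The upper bound for Craig interpolants adapts the use of sets of types in \cite{JW,Artale,JKW} to arbitrary non-iterative axioms. The matching lower bound borrows from the same line of work the idea of spreading a counter over indistinguishable points. The lower bound for Lyndon interpolants uses Stockmeyer's nested counters \cite{Stockmeyer} and directed simulations \cite{KdR}. What makes it work is that a directed simulation, unlike an equivalence, can be forced to contain long zigzags, and these can carry the counters. The logics $\LP$ and $\LG$ are built for the purpose, and $\LG$ has connectives of arity up to four. We do not settle the Lyndon problem for non-iterative logics that are not of rank one.\\

Section \ref{Prelim} fixes the logics, their models and the decision problems. Section \ref{Upper} proves the general upper bounds, and Section \ref{Basic} treats the six basic logics. Section \ref{Negative} contains the lower bounds.

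\section{Preliminaries}\label{Prelim}
A \emph{language} consists of $\wedge,\vee,\to,\bot$ and a finite set $\Lambda$ of modal connectives. Each $\hs\in\Lambda$ has an arity, and each of its argument places is declared positive or negative. This determines in the usual way the sets $V^+(\phi)$ and $V^-(\phi)$ of variables that occur positively and negatively in $\phi$. Their union is $V(\phi)$. As in \cite{AIJ}, the argument of $\Box$ is positive, the antecedent of $\tr$ is negative and its consequent is positive. No monotonicity is assumed. The \emph{depth} of a formula is the maximal nesting of modal connectives in it, and a \emph{modal formula} is one of the form $\hs\bar\alpha$.

\begin{definition}
The \emph{logic axiomatized by} a set of formulas is the least set that contains all substitution instances of these formulas and of the classical tautologies, and is closed under modus ponens and \emph{replacement}: from $\alpha_i\leftrightarrow\beta_i$ for all $i$, infer $\hs\bar\alpha\leftrightarrow\hs\bar\beta$. The logic is \emph{non-iterative} if its axioms have depth at most $1$. It has \emph{rank one} if, moreover, every occurrence of a variable in an axiom is in the scope of a modal connective.
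\end{definition}

The logic $\mathsf{EC}$ is axiomatized by $(C)$, and $\mathsf{ECN}$ adds $\Box\top$. The logic $\mathsf{CEC}$ is axiomatized by $(p\tr q)\wedge(p\tr r)\to(p\tr(q\wedge r))$, and $\mathsf{CECN}$ adds $p\tr\top$. Adding also the converse of the first axiom gives $\mathsf{CK}$. Finally, $\mathsf{CKCEM}$ is $\mathsf{CK}$ with $(CEM)$, and $\mathsf{CKCEMID}$ adds $p\tr p$.

\subsection{The existence problems}
\begin{definition}
A \emph{vocabulary} is a pair $\sigma=(\sigma^+,\sigma^-)$ of finite sets of variables. A \emph{$\sigma$-formula} is a formula $\theta$ with $V^\dagger(\theta)\subseteq\sigma^\dagger$ for both $\dagger\in\{+,-\}$. It is a \emph{$\sigma$-interpolant} of $\phi\to\psi$ in $L$ if $L\vdash\phi\to\theta$ and $L\vdash\theta\to\psi$. \emph{Craig interpolants} are the case $\sigma^+=\sigma^-=V(\phi)\cap V(\psi)$, and \emph{Lyndon interpolants} are the case $\sigma^\dagger=V^\dagger(\phi)\cap V^\dagger(\psi)$.
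\end{definition}

\begin{definition}
Let $P^+,P^-$ be finite sets of variables, and call $\theta$ \emph{free} if $V^\dagger(\theta)\cap P^\dagger=\varnothing$ for both $\dagger$. A \emph{uniform Lyndon interpolant} of $\phi$ for $(P^+,P^-)$ is a free $\theta$ such that $V^\dagger(\theta)\subseteq V^\dagger(\phi)$ for both $\dagger$, $L\vdash\phi\to\theta$, and $L\vdash\theta\to\psi$ for all free $\psi$ with $L\vdash\phi\to\psi$. For a \emph{uniform interpolant} for $P$, take $P^+=P^-=P$ and weaken the two inclusions to $V(\theta)\subseteq V(\phi)$.
\end{definition}

For a fixed logic, the \emph{Craig}, \emph{Lyndon}, \emph{uniform} and \emph{uniform Lyndon existence problems} ask whether the given formulas (and sets of variables) have an interpolant of the respective kind. Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $\NE$ is nondeterministic time $\exp_3(n^{O(1)})$, and hardness for its complement $\coNE$ refers to polynomial reductions. The class $\Tower$ is time $\exp_{e(n)}(1)$ for elementary $e$, and hardness refers to elementary reductions \cite{Schmitz}. No $\Tower$-hard problem is elementary.

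For every $\sigma$ and $k$ there is a finite list $A_k(\sigma)$ of $\sigma$-formulas of depth at most $k$ that contains an equivalent of each such formula. Indeed, a $\sigma$-formula has a disjunctive normal form whose literals are $\sigma$-formulas $p$, $\neg p$, $\hs\bar\alpha$ or $\neg\hs\bar\alpha$. In the last two cases each $\alpha_i$ or its negation, as the polarities dictate, is a $\sigma$-formula of smaller depth. This recursion computes $A_k(\sigma)$ in time $\exp_{O(k+1)}(|\sigma^+|+|\sigma^-|)$.

\subsection{Neighbourhood models}
A \emph{local structure} $\cN$ on a set $W$ assigns to each $k$-ary $\hs\in\Lambda$ a set $\cN^\hs\subseteq\mathcal P(W)^k$. A \emph{frame} is a nonempty set $W$ with a local structure $\cN_w$ on $W$ for each $w\in W$, and a \emph{model} adds a valuation. We have $w\models\hs\bar\alpha$ iff the tuple of truth sets of $\bar\alpha$ belongs to $\cN^\hs_w$. An \emph{$L$-model} is a model on a frame that validates the axioms of $L$. All theorems of $L$ hold in it.

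For $h:W\to W'$, the \emph{image} $h_*\cN$ consists, for each $\hs$, of the tuples whose preimages under $h$ form a tuple in $\cN^\hs$. A map $h$ between frames is a \emph{morphism} if $h_*\cN_w=\cN'_{h(w)}$ for all $w$. A morphism that preserves the truth values of the variables of a formula preserves the truth value of that formula.

If $L$ has rank one, then the validity of its axioms at $w$ depends only on $\cN_w$. We call a local structure that validates them \emph{admissible}. Images of admissible structures are admissible, as one sees by pulling valuations back.

\section{Upper Bounds for Three Kinds of Interpolants}\label{Upper}
This section proves the following theorem.

\begin{theorem}\label{MainUpper}
Let $L$ be axiomatized by finitely many formulas of depth at most $1$.
\begin{description}
\item[$(i)$] The Craig existence problem of $L$ is in $\coNE$.
\item[$(ii)$] If the axioms have rank one, the Lyndon existence problem of $L$ is in $\Tower$.
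\item[$(iii)$] If the axioms have rank one, the uniform and the uniform Lyndon existence problems of $L$ are in $\Pi^0_1$.
\end{description}
\end{theorem}

\subsection{Craig interpolants}
\begin{theorem}\label{Alternative}
Let $L$ be any non-iterative logic, let $\phi\to\psi$ have length $n$, and let $\sigma$ be its Craig vocabulary. Exactly one of the following holds.
\begin{description}
\item[$(a)$] $\phi\to\psi$ has a Craig interpolant of length $\exp_4(O(n))$, where the constant depends only on the language.
\item[$(b)$] Some $L$-model with at most $2^{n+2^n}$ points has points $x\models\phi$ and $y\not\models\psi$ that satisfy the same $\sigma$-formulas.
\end{description}
\end{theorem}
\begin{proof}
By soundness, $(b)$ excludes any Craig interpolant. We may assume that $L$ is consistent. Let $\Gamma,\Delta$ range over the maximal $L$-consistent sets. Formulas that belong to the same such sets are provably equivalent, and so may be exchanged under modal connectives. The \emph{type} $\tp(\Gamma)$ is the set of subformulas of $\phi\to\psi$ in $\Gamma$. There are at most $2^n$ types.

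Let $\Theta$ be a finite set of $\sigma$-formulas. A nonempty set $m$ of types is \emph{$\Theta$-coherent} if there are $\Gamma_t$, for $t\in m$, that agree on $\Theta$ and have $\tp(\Gamma_t)=t$. Let $Z$ be the set of maximal $\Theta$-coherent sets. For each $\Gamma$ choose $\mu(\Gamma)\in Z$, depending only on $\Gamma\cap\Theta$, such that
\[
\mu(\Gamma)\supseteq\{\tp(\Delta):\Delta\cap\Theta=\Gamma\cap\Theta\}.
\]
Let $\delta_\Gamma$ be the conjunction of the members of $\Theta\cap\Gamma$ and the negations of the other members of $\Theta$. For $U\subseteq Z$ let $\chi_U$ be the disjunction of the distinct $\delta_\Gamma$ with $\mu(\Gamma)\in U$. Then $\chi_U$ is a $\sigma$-formula, and $\chi_U\in\Gamma$ iff $\mu(\Gamma)\in U$. Put
\[
\Theta'=\Theta\cup\{\hs(\chi_{U_1},\dots,\chi_{U_k}):\hs\in\Lambda\text{ is $k$-ary},\ U_1,\dots,U_k\subseteq Z\}.
\]
Start with $\Theta=\sigma^+$ and iterate $\Theta\mapsto\Theta'$. The family of coherent sets can only shrink. So after at most $2^{2^n}$ steps we reach a $\Theta$ such that every $\Theta$-coherent set is $\Theta'$-coherent. Fix this $\Theta$, with its $Z$ and $\mu$.

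Suppose first that no $m\in Z$ has both a member containing $\phi$ and a member omitting $\psi$. Let $\theta$ be the disjunction of the distinct $\delta_\Gamma$ with $\phi\in\Gamma$. Clearly $L\vdash\phi\to\theta$. If $\theta\in\Delta$, then $\Delta$ agrees on $\Theta$ with some $\Gamma\ni\phi$. Both types lie in $\mu(\Gamma)$, so $\psi\in\Delta$. Hence $\theta$ is a Craig interpolant. If $a$ is the largest arity, each step adds at most $|\Lambda|\,2^{a2^{2^n}}$ formulas, so $|\Theta|\le K$ for some $K=\exp_3(O(n))$. Each step, and also the formation of $\theta$, multiplies the maximal length by $O(K2^K)$. The product of $2^{2^n}+1$ such factors is $\exp_4(O(n))$, which gives $(a)$.

Suppose now that some $m_0\in Z$ has members $t_0\ni\phi$ and $t_1\not\ni\psi$. Put
\[
W=\{(m,t):t\in m\in Z\},\qquad h(\Gamma)=(\mu(\Gamma),\tp(\Gamma))\in W.
\]
For each $m\in Z$ choose sets $\Gamma_{(m,t)}$, for $t\in m$, that witness its $\Theta'$-coherence. Then $\mu(\Gamma_{(m,t)})\supseteq m$, and equality holds because $m$ is maximal. Thus $h(\Gamma_w)=w$ for all $w\in W$. Since $h(\Gamma)$ depends on finitely many formulas, each $X\subseteq W$ has a formula $\xi_X$ with $\xi_X\in\Gamma$ iff $h(\Gamma)\in X$. Define
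\[
\cN_w^\hs=\{(X_1,\dots,X_k):\hs(\xi_{X_1},\dots,\xi_{X_k})\in\Gamma_w\}.
\]
Take any valuation $p_i\mapsto X_i$, and write $\alpha^*$ for the result of substituting $\xi_{X_i}$ for $p_i$ in $\alpha$. If $\alpha$ has depth $0$ and truth set $X$, then $\alpha^*$ is equivalent to $\xi_X$. Together with $h(\Gamma_w)=w$, this shows that a formula $\alpha$ of depth at most $1$ holds at $w$ iff $\alpha^*\in\Gamma_w$. So the frame validates the axioms of $L$.

Let $p$ be true at $(m,t)$ iff $p\in t$. By induction, a subformula $\alpha$ of $\phi\to\psi$ holds at $(m,t)$ iff $\alpha\in t$. In the modal step, the truth set $X_i$ of an argument $\alpha_i$ is $\{(m,t):\alpha_i\in t\}$, so $\xi_{X_i}$ is equivalent to $\alpha_i$.

By a second induction, the truth set of each $\sigma$-formula has the form $\{(m,t):m\in U\}$. For variables this holds because $\sigma^+\subseteq\Theta$. If the truth sets $X_i$ of the arguments of $\hs\bar\alpha$ come from sets $U_i\subseteq Z$, then $\xi_{X_i}$ is equivalent to $\chi_{U_i}$. So $\hs\bar\alpha$ holds at $(m,t)$ iff $\hs(\chi_{U_1},\dots,\chi_{U_k})\in\Gamma_{(m,t)}$. This formula is in $\Theta'$, so the answer does not depend on $t$. Hence $x=(m_0,t_0)$ and $y=(m_0,t_1)$ give $(b)$.
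\end{proof}

The case $\phi=\top$ is Lewis's finite model property: every non-theorem fails in a finite $L$-model. It also shows that derivability is elementary if there are finitely many axioms. We use both facts freely.

Call an equivalence relation on a model a \emph{$\sigma$-congruence} if related points $v,w$ agree on the variables in $\sigma$, and $\cN^\hs_v$ and $\cN^\hs_w$ contain the same tuples of unions of classes, for all $\hs$. By induction, related points satisfy the same $\sigma$-formulas. Conversely, for a Craig vocabulary $\sigma$ and a finite model, satisfying the same $\sigma$-formulas is a $\sigma$-congruence, because every union of its classes is defined by a $\sigma$-formula.

\begin{proof}[Proof of Theorem \ref{MainUpper}$(i)$]
To verify that there is no interpolant, guess a model of the size given in $(b)$, points $x\models\phi$ and $y\not\models\psi$, and a $\sigma$-congruence relating them. The model has triply exponentially many subsets. So its local structures can be written down, and the congruence condition and the validity of the axioms can be checked, in triply exponential time.
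\end{proof}

\subsection{Lyndon and uniform interpolants}
In rank one we can bound the depth of interpolants by cutting formulas off, a device familiar from $\mathsf K$. Let $L$ be consistent and of rank one. Take maximal consistent sets $\Gamma_1,\dots,\Gamma_m$ and formulas $e_1,\dots,e_m$ of depth $0$ of which exactly one is true under each assignment. Let the maps $g_d$ fix the variables, commute with the propositional connectives, and satisfy
\[
g_0(\hs\bar\alpha)=\bigvee\{e_i:\hs\bar\alpha\in\Gamma_i\},\qquad g_{d+1}(\hs\bar\alpha)=\hs(g_d\alpha_1,\dots,g_d\alpha_k).
\]
Then $g_d\theta$ has depth at most $d$, and $g_d\theta=\theta$ if $\theta$ has depth at most $d$. We write $t_d$ for $g_d$ in the case $m=1$, $e_1=\top$. Note that $V^\dagger(t_d\theta)\subseteq V^\dagger(\theta)$.

\begin{lemma}\label{Cut}
If $L\vdash\theta$, then $L\vdash g_d\theta$ for all $d$.
\end{lemma}
\begin{proof}
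Use induction on the derivation, for all $d$ at once. Tautologies and modus ponens are clear. The map $g_{d+1}$ sends an instance of an axiom of rank one to another instance of it. It sends the conclusion of replacement to the conclusion of replacement applied to the $g_d$-images of the premises. For $g_0$, note that in these two cases $\theta$ is a propositional combination of modal formulas. Under an assignment that makes $e_i$ true, $g_0\theta$ is therefore true iff $\theta\in\Gamma_i$. As $\theta$ is a theorem, $g_0\theta$ is a tautology.
\end{proof}

\begin{theorem}\label{Depth}
Let $L$ have rank one, and let $\phi$ and $\psi$ have depth at most $d$. If $\phi\to\psi$ has a $\sigma$-interpolant, it has one of depth at most $d$. The same holds for uniform and uniform Lyndon interpolants of $\phi$.
\end{theorem}
\begin{proof}
We may assume that $L$ is consistent. If $\theta$ is a $\sigma$-interpolant, so is $t_d\theta$ by Lemma \ref{Cut}.

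Let $\theta$ be a uniform (Lyndon) interpolant. Then $t_d\theta$ meets the conditions on variables and follows from $\phi$. It remains to prove $L\vdash t_d\theta\to\theta$. Let $\gamma_1,\dots,\gamma_m$ be the consistent conjunctions that contain each modal subformula of $\theta$ either plainly or negated, and choose $\Gamma_i\ni\gamma_i$. Take variables $r_1,\dots,r_{m-1}$ outside $V(\phi)\cup P^+\cup P^-$. Put $e_i=r_i\wedge\bigwedge_{j<i}\neg r_j$ for $i<m$, and $e_m=\bigwedge_{j<m}\neg r_j$. For the resulting $g_d$, the formula $g_d\theta$ is free and follows from $\phi$. Hence $L\vdash\theta\to g_d\theta$, and applying $t_d$ gives
\[
L\vdash t_d\theta\to g_d\theta .
\]
Now substitute $\gamma_i$ for $r_i$. The antecedent does not change. Each $e_i$ becomes equivalent to $\gamma_i$, so $g_0\xi$ becomes equivalent to $\xi$ for every modal subformula $\xi$ of $\theta$. By replacement the consequent becomes equivalent to $\theta$.
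\end{proof}

\begin{proof}[Proof of Theorem \ref{MainUpper}$(ii)$ and $(iii)$]
By Theorem \ref{Depth} only the members of a list $A_d(\sigma)$ need be tried, where $\sigma$ records the occurrences of variables allowed in the interpolant. For Lyndon interpolants each trial consists of two elementary derivability tests, which gives $(ii)$. Being a uniform (Lyndon) interpolant is a $\Pi^0_1$ condition, since derivability is decidable. A disjunction of such conditions over a computable finite list is again $\Pi^0_1$.
\end{proof}

For the lower bounds we need a weak analogue of Theorem \ref{Alternative}$(b)$. For points $x,y$ of two models, write $x\preceq_k y$ if every $\sigma$-formula of depth at most $k$ true at $x$ is true at $y$.

\begin{lemma}\label{Witness}
Let $L$ be non-iterative. If $\phi\to\psi$ has no $\sigma$-interpolant, then for each $k$ there are points $x\models\phi$ and $y\not\models\psi$ of finite $L$-models with $x\preceq_k y$.
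\end{lemma}
\begin{proof}
For each point $x\models\phi$ of a finite $L$-model, form the conjunction of the members of $A_k(\sigma)$ true at $x$. The disjunction $\theta$ of these finitely many conjunctions is a $\sigma$-formula, and $L\vdash\phi\to\theta$. So $\theta\to\psi$ fails at a point $y$ of a finite $L$-model, and a disjunct true at $y$ supplies $x$.
\end{proof}

\section{Six Basic Modal and Conditional Logics}\label{Basic}
For the logics with negative results in \cite{AIJ} the general bounds can be lowered a great deal.

\begin{theorem}\label{Six}
Let $L$ be $\mathsf{EC}$, $\mathsf{ECN}$, $\mathsf{CEC}$, $\mathsf{CECN}$, $\mathsf{CKCEM}$ or $\mathsf{CKCEMID}$. Given $\phi$, $\psi$ and $\sigma$, one can decide in polynomial space whether $\phi\to\psi$ has a $\sigma$-interpolant in $L$. In particular, the Craig and Lyndon existence problems of $L$ are in $\PSpace$.
\end{theorem}
\begin{proof}
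For maximal consistent sets, write $\Gamma\preceq\Delta$ if every $\sigma$-formula in $\Gamma$ is in $\Delta$. Let $\Link(\alpha,\beta)$ mean that $\Gamma\preceq\Delta$ for some $\Gamma\ni\alpha$ and $\Delta\ni\beta$. Then $\phi\to\psi$ has no $\sigma$-interpolant iff $\Link(\phi,\neg\psi)$. For the nontrivial direction, extend $\neg\psi$ and the $\sigma$-consequences of $\phi$ to $\Delta$, and then extend $\phi$ and the negations of the $\sigma$-formulas outside $\Delta$ to $\Gamma$. Both sets are consistent because $\sigma$-formulas are closed under finite conjunctions and disjunctions.

Let $B$ be the Lindenbaum algebra of $L$. We identify formulas with their classes in $B$. Let $A\subseteq B$ consist of the $\sigma$-formulas, and $A'$ of their negations. Both are sublattices containing $\bot$ and $\top$. We have $\gamma\in A$ iff $\Link(\gamma,\neg\gamma)$ fails, and $\gamma$ is consistent iff $\Link(\gamma,\top)$. So calls to $\Link$ test equality in $B$ and membership in $A$ and $A'$.

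In the conditional cases, $\Gamma$ is determined by the variables in it and the sets $F^e=\{b\in B:e\tr b\in\Gamma\}$ for $e\in B$. The axioms say that each $F^e$ is \emph{legal}, which means:
\begin{itemize}
\item for $\mathsf{CEC}$, closed under binary meets, and for $\mathsf{CECN}$, containing $\top$ as well;
\item for $\mathsf{CKCEM}$, an ultrafilter or all of $B$, and for $\mathsf{CKCEMID}$, containing $e$ as well.
\end{itemize}
Conversely, any choice of true variables and legal sets gives a truth assignment to all formulas. It verifies every theorem, by induction on derivations, so it defines a maximal consistent set. The logics $\mathsf{EC}$ and $\mathsf{ECN}$ are treated like $\mathsf{CEC}$ and $\mathsf{CECN}$, with the single index $e=\top$.

Let $\Delta$ have the sets $G^e$. By the normal form of $\sigma$-formulas, $\Gamma\preceq\Delta$ holds iff the literals $p,\neg p$ that are $\sigma$-formulas pass from $\Gamma$ to $\Delta$ and, for all $e$,
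\[
(1)\ \ e\in A'\ \text{implies}\ F^e\cap A\subseteq G^e,\qquad
(2)\ \ e\in A\ \text{implies}\ G^e\cap A'\subseteq F^e .
\]

To decide $\Link(\alpha,\beta)$, run through all pairs of assignments to the variables and the outermost modal subformulas of $\alpha$ and $\beta$ such that the first verifies $\alpha$, the second verifies $\beta$, and the condition on literals holds. Group the modal formulas by the class $e$ of their antecedent. For each $e$, let $\Pi_1$ and $\Sigma_1$ be the sets of consequents of the formulas in this group that the first assignment makes true and false, respectively. Define $\Pi_2$ and $\Sigma_2$ from the second assignment. Add $\top$ or $e$ to both $\Pi_i$ where legality requires it. We must decide whether there are legal $F\supseteq\Pi_1$ and $G\supseteq\Pi_2$ that satisfy (1) and (2) and are disjoint from $\Sigma_1$ and $\Sigma_2$, respectively. These problems are independent for different $e$, and for classes that do not occur we take $F=G=B$.

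\emph{Sets closed under meets.} Consider states $(i,I)$ with $i\in\{1,2\}$ and $\varnothing\neq I\subseteq\Pi_1\cup\Pi_2$. A \emph{walk} starts in a state $(i,\{b\})$ with $b\in\Pi_i$. In a state $(i,I)$ it may add a member of $\Pi_i$ to $I$. It may switch from $(1,I)$ to $(2,I)$ if $e\in A'$ and $\bigwedge I\in A$, and from $(2,I)$ to $(1,I)$ if $e\in A$ and $\bigwedge I\in A'$. Let $F_0$ and $G_0$ consist of the meets $\bigwedge I$ for the reachable states $(1,I)$ and $(2,I)$, respectively. Every solution has $F\supseteq F_0$ and $G\supseteq G_0$, and $F_0,G_0$ satisfy (1) and (2).

They are also closed under meets: if $(i,I)$ and $(i,J)$ are reachable, so is $(i,I\cup J)$. This follows by induction on the total length of the two walks. If one walk has no steps, add its formula to the end of the other. If one ends by adding a formula, omit this step, use the induction hypothesis, and add the formula. If both end with a switch, use the induction hypothesis before the switches and the closure of $A$ and $A'$ under meets. So a solution exists iff $F_0\cap\Sigma_1=G_0\cap\Sigma_2=\varnothing$. Walks without repetitions have linear length, and we can search through them all.

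\emph{Ultrafilters or $B$.} Put $\gamma_i=\bigwedge\Pi_i\wedge\neg\bigvee\Sigma_i$. The choice $F=G=B$ works iff $\Sigma_1=\Sigma_2=\varnothing$. A solution with $F=B$ and $G$ an ultrafilter exists iff $\Sigma_1=\varnothing$, $e\notin A'$ and $\gamma_2$ is consistent. Symmetrically, one with $G=B$ and $F$ an ultrafilter exists iff $\Sigma_2=\varnothing$, $e\notin A$ and $\gamma_1$ is consistent. For two ultrafilters, the inclusions in (1) and (2) both say $F\preceq G$. So a solution of this form exists iff $\gamma_1$ and $\gamma_2$ are consistent and, in case $e\in A\cup A'$, $\Link(\gamma_1,\gamma_2)$ holds.

Every recursive call has arguments of smaller depth, and these are propositional combinations of linearly many subformulas of the original input. The recursion stack therefore has linear height, and each entry needs polynomial space.
\end{proof}

\section{Negative Results}\label{Negative}
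We now show that the bounds of Theorem \ref{MainUpper} are attained. The logics $\LP$ and $\LG$ defined below have finitely many axioms, all of rank one.

\begin{theorem}\label{MainLower}\leavevmode
\begin{description}
\item[$(i)$] The Craig existence problem of $\LG$ is $\coNE$-complete.
\item[$(ii)$] The Lyndon existence problems of $\LP$ and $\LG$ are $\Tower$-complete.
\item[$(iii)$] The uniform and the uniform Lyndon existence problems of $\LG$ are $\Pi^0_1$-complete, and hence undecidable.
\end{description}
\end{theorem}

\begin{corollary}
In $\LP$, an implication of length $n$ that has a Lyndon interpolant has a Craig interpolant of length $\exp_4(O(n))$, but no elementary function of $n$ bounds the length of its shortest Lyndon interpolant.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{Alternative}. An elementary bound would make the Lyndon existence problem elementary, by exhaustive search.
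\end{proof}

\subsection{The two logics}
Put $\all\alpha=(\top\tr\alpha)\wedge(\neg\alpha\tr\bot)$. The logic $\LP$ is $\mathsf{CK}$ with the axioms $\bot\tr p$ and $((p\vee q)\tr r)\leftrightarrow(p\tr r)\wedge(q\tr r)$ and
\[
(Path)\qquad (r\tr r)\vee\big((p\tr p)\wedge(q\tr q)\to\all(p\to q)\vee\all(q\to p)\big).
\]
On a finite frame, the axioms other than $(Path)$ say that each point $w$ carries a digraph $E_w\subseteq W\times W$ such that $w\models\alpha\tr\beta$ iff every edge whose tail satisfies $\alpha$ has a head satisfying $\beta$. (The successors of $v$ form the least $Y$ with $(\{v\},Y)\in\cN_w^{\tr}$.) By the \emph{vertices} of $E_w$ we mean the endpoints of its edges. Then $\all\alpha$ says that all vertices satisfy $\alpha$. The axiom $(Path)$ is valid at $w$ iff either all edges are loops, or the sets of vertices closed under successors form a chain. The latter means that of any two vertices, one is reachable from the other.

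The logic $\LG$ adds binary connectives $\prec,S,H_1,H_2$, a ternary $\sel$, a quaternary $Q$ and a unary $\flag$, with all argument places positive. We write $\oplus$ for exclusive disjunction and put
\begin{align*}
\edge(p,q)&=Q(p,q,\top,\top),\qquad\quad \Diamond p=\edge(p,\top),\\
\inc(z,z',c)&=\edge(c,\neg c)\wedge\neg\edge(c\wedge z,\neg c)\wedge\neg\edge(\neg(c\wedge z),c)\\
&\qquad\wedge\neg\Diamond\neg(z'\leftrightarrow(z\oplus c)).
\end{align*}
Its axioms are those of $\LP$ and the following.
\begin{description}
\item[$(G1)$] $\neg(z\prec z)$, \ $(z\prec z')\wedge(z'\prec z'')\to(z\prec z'')$, and\\ $(z\prec z')\to(z\prec z'')\vee(z''\prec z')$.
\item[$(G2)$] $S(z,z')\to(z\prec z')\wedge\neg((z\prec z'')\wedge(z''\prec z'))$.
\item[$(G3)$] $\sel$ commutes with $\neg$ and $\wedge$ in its third argument.
\item[$(G4)$] $H_1(p,q)\wedge S(z,z')\wedge\sel(z,z'',p)\to\sel(z',z'',q)$ and\\ $H_2(p,q)\wedge S(z,z')\wedge\sel(z'',z,p)\to\sel(z'',z',q)$.
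\item[$(G5)$] $Q$ preserves $\bot$ and $\vee$ in each argument, and $\edge(p,q)\leftrightarrow Q(\top,\top,p,q)$.
\item[$(G6)$] $\flag(r)\to\neg Q(p,\top,\neg p,\top)\wedge\neg Q(\top,p,\top,\neg p)$.
\item[$(G7)$] $\flag(r)\wedge\edge(p,\top)\wedge\edge(\top,\neg p)\to\edge(p,\neg p)\vee\edge(\neg p,p)$.
\item[$(G8)$] $\flag(r)\wedge\inc(z,z',c)\to S(z,z')$.
\end{description}
Consider a local structure on a finite set $W$. Axiom $(G1)$ says that $\prec$ is a strict weak order on $\mathcal P(W)$. Let $\rk(X)$ be the number of its indifference classes below $X$. Then $(G2)$ says that $S(X,Y)$ implies $\rk(Y)=\rk(X)+1$. Axiom $(G3)$ says that there is a \emph{selection function} $\varepsilon:\mathcal P(W)^2\to W$ with $\sel(X,Y,U)$ iff $\varepsilon(X,Y)\in U$. Axiom $(G5)$ says that $Q(X_1,\dots,X_4)$ holds iff $X_1\times\dots\times X_4$ meets a certain set of \emph{quadruples}, and that the first halves of these quadruples are exactly their second halves. We call these pairs \emph{$Q$-edges}. Axioms $(G6)$--$(G8)$ are void unless $\flag$ holds of some set. If it does, $(G6)$ says that all quadruples have the form $(v,v',v,v')$.

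For a fixed $o\in W$, the \emph{idle} structure has the empty digraph, the constant selection function with value $o$, and the empty relation for all other connectives. It is admissible. In the models below, every component of a local structure that we do not specify is the idle one, with the same $o$ throughout the model.

A \emph{tile} is a quadruple of natural numbers, its left, bottom, top and right \emph{colours}. In a tiling, adjacent tiles have the same colour on their common side.

\subsection{Lyndon interpolants}
A \emph{row} over a set $T$ of tiles is a horizontally matching sequence of tiles with leftmost colour $1$ and rightmost colour $0$. A row $R$ has a bottom word $\bo(R)$ and a top word $\up(R)$. It is \emph{initial} if $\bo(R)$ consists of zeros, and \emph{final} if $\up(R)$ consists of ones. A \emph{stack of width $N$} is a sequence $R_0,\dots,R_m$ of rows of length $N$ in which $R_0$ is initial, $R_m$ is final, and $\up(R_i)=\bo(R_{i+1})$ for $i<m$.

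Put $N_1=3$ and $N_{k+1}=2^{N_k}-2$, so that $N_k>\exp_k(1)$. The usual encoding \cite{Chlebus,vEB} turns a Turing machine and an input into a tile set that has a stack of width $N$ iff the input is accepted in space $N$, for all $N$ exceeding its length. One can arrange that all stacks have at least three rows. So the following problem is $\Tower$-hard: given $n\ge1$ and a set $T$ all of whose stacks have at least three rows, is there a stack of width $N_n$? Fix such $n$ and $T$.

Let $C$ be the set of tiles $(c,u,v,c')\in\{0,1\}^4$ with $u+c=v+2c'$. A row over $C$ adds one to a binary number. Put $T_k=C$ for $1\le k<n$, and $T_n=T$. For $1\le k\le n$, the \emph{words of level $k$} are the sequences of $N_k$ colours occurring in $C\cup T$, and the \emph{rows of level $k$} are the rows over $T_k$ of length $N_k$. The words of level $0$ are the numbers $0,\dots,4$. There are four formal rows $R^0_0,\dots,R^0_3$ of level $0$, where $R^0_j$ has bottom $j$ and top $j+1$. We call $R^0_0$ initial and $R^0_3$ final. For every $k<n$, the rows of level $k$ can then be listed as
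\[
R^k_0,\ \dots,\ R^k_{N_{k+1}},\qquad\text{with }\up(R^k_i)=\bo(R^k_j)\text{ iff }j=i+1.
\]
Only the first is initial, only the last is final, and their top words are distinct.

We arrange that points on the side of the premise encode words, and points on the side of the conclusion encode rows. A zigzag between the two sides is then a stack. Its intermediate words serve as the positions of a word of the next level.

\subsubsection*{The formulas}
A \emph{left label} is a triple $(i,i',c)$ and a \emph{right label} is a triple $(j,j',t)$, where $i,i',j,j'\in\mathbb Z_5$, $t\in C\cup T$, and $c$ is a colour occurring in $C\cup T$. The first entry is the \emph{phase} $\ph$ and the second is the \emph{parent phase} $\pph$. The two labels are \emph{compatible} if
\[
i=j,\qquad\text{or}\qquad i=j+1\ \text{ and }\ (i',c)\in\{(j',\bo(t)),\,(j'+1,\up(t))\}.
\]
Take a variable $p_a$ for each left label $a$ and a variable $q_b$ for each right label $b$. For a condition $\pi$ on labels, $\langle\pi\rangle$ is the disjunction of the $p_a$, and $[\pi]$ that of the $q_b$, whose labels satisfy $\pi$. The formula $\lambda_0$ says that exactly one $p_a$ is true. With $\ell=\langle\ph=1\rangle$, put
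\begin{align*}
\Loops_k&=\all\lambda_k\wedge(\ell\tr\ell)\wedge(\neg\ell\tr\neg\ell)\wedge\neg\all\ell\wedge\neg\all\neg\ell,\\
\lambda_{k+1}&=\lambda_0\wedge\Loops_k\wedge\textstyle\bigwedge_i(\langle\ph=i\rangle\to\all\langle\pph=i\rangle).
\end{align*}
Let $\beta$ be the conjunction of a formula saying that exactly one $q_b$ is true with all $q_b\to\neg p_a$ for incompatible $a,b$. Put
\begin{align*}
\ini_0&=[\ph=0],\qquad\ini_{k+1}=[\bo\ne0]\tr\bot,\\
\fin_0&=[\ph=3],\qquad\fin_{k+1}=[\up\ne1]\tr\bot,\\
\rho_0&=\beta\wedge\neg[\ph=4],\\
\Chain_k&=\all\rho_k\wedge\textstyle\bigwedge_j([\ph=j]\tr[\ph=j+1])\\
&\qquad\wedge\neg(\ini_k\tr\bot)\wedge(\top\tr\neg\ini_k)\wedge\neg(\top\tr\neg\fin_k),\\
\Row_{k+1}&=([\mathrm{tile}\notin T_{k+1}]\tr\bot)\wedge((\ini_k\wedge[\mathrm{left}\ne1])\tr\bot)\\
&\qquad\wedge([\mathrm{right}\ne0]\tr\neg\fin_k)\wedge\textstyle\bigwedge_c([\mathrm{right}=c]\tr(\fin_k\vee[\mathrm{left}=c])),\\
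\rho_{k+1}&=\beta\wedge\Chain_k\wedge\Row_{k+1}\wedge\textstyle\bigwedge_j([\ph=j]\to\all[\pph=j]).
\end{align*}
Our implication is $\Loops_n\to\neg\Chain_n$. It can be computed in time exponential in $n$ and the size of $T$. Every $p_a$ occurs positively in $\Loops_n$. Every $p_a$ occurs in $\Chain_n$, and only negatively. So the Lyndon vocabulary $\sigma$ has all the $p_a$ in $\sigma^+$, and $\sigma^-=\varnothing$.

Let $L$ be $\LP$ or $\LG$, and consider a finite $L$-model. If $x\models\Loops_k$, the vertices of $E_x$ split into two nonempty sets closed under successors. By $(Path)$, all edges of $E_x$ are loops. If $y\models\Chain_k$, then $E_y$ has edges and none is a loop, so of any two vertices one is reachable from the other. In particular, our implication is derivable. The next two lemmas prove Theorem \ref{MainLower}$(ii)$.

\begin{lemma}
If $\Loops_n\to\neg\Chain_n$ has no Lyndon interpolant in $L$, then $T$ has a stack of width $N_n$.
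\end{lemma}
\begin{proof}
Lemma \ref{Witness} gives finite $L$-models $M,M'$ with points $x^*\models\Loops_n$ and $y^*\models\Chain_n$ such that $x^*\preceq_{n+1}y^*$. Below, the letter $x$ denotes points of $M$ and $y$ denotes points of $M'$.

If $x\preceq_{k+1}y$, then for each $(x_1,x_2)\in E_x$ there is $(y_1,y_2)\in E_y$ with $x_1\preceq_ky_1$ and $x_2\preceq_ky_2$, and for each $(y_1,y_2)\in E_y$ there is such an $(x_1,x_2)\in E_x$. For the first claim, let $\pi_i$ be the conjunction of the members of $A_k(\sigma)$ true at $x_i$. The $\sigma$-formula $\neg(\pi_1\tr\neg\pi_2)$ holds at $x$, hence at $y$. For the second, let $\delta_i$ be the disjunction of the members false at $y_i$. The $\sigma$-formula $\neg\delta_1\tr\delta_2$ fails at $y$, hence at $x$.

Call $(x,y)$ a \emph{$k$-pair} if $x\models\lambda_k$, $y\models\rho_k$ and $x\preceq_ky$. Then $x$ has a unique left label $a$ and $y$ a unique right label. They are compatible, since $y\models p_a$.

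Suppose that $x\models\Loops_k$, $y\models\Chain_k$ and $x\preceq_{k+1}y$. Say that a vertex $x'$ of $E_x$ \emph{joins} $(y_1,y_2)\in E_y$ if $(x',y_1)$ and $(x',y_2)$ are $k$-pairs. As $E_x$ consists of loops, every edge of $E_y$ is joined by some vertex, and every vertex of $E_x$ joins some edge. If $y_1$ has phase $j$, compatibility puts the phase of $x'$ in $\{j,j+1\}\cap\{j+1,j+2\}$. Hence
\begin{equation}\label{phase}
\ph(x')=\ph(y_1)+1=\ph(y_2).\tag{$*$}
\end{equation}

\emph{Claim.} For each $k\le n$ we can assign words $u_k(x)$ and rows $R_k(y)$ of level $k$ to the points that occur in $k$-pairs, so that for every $k$-pair $(x,y)$:
\begin{itemize}
\item $u_k(x)=\bo(R_k(y))$ if $\ph(x)=\ph(y)$, and $u_k(x)=\up(R_k(y))$ otherwise;
\item $y\models\ini_k$ iff $R_k(y)$ is initial, and $y\models\fin_k$ iff $R_k(y)$ is final.
\end{itemize}
Note that by \eqref{phase}, the claim for $k$ implies
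\begin{equation}\label{join}
\up(R_k(y_1))=u_k(x')=\bo(R_k(y_2))\quad\text{whenever $x'$ joins $(y_1,y_2)$.}\tag{$**$}
\end{equation}

For $k=0$ put $u_0(x)=\ph(x)$ and $R_0(y)=R^0_{\ph(y)}$. Assume the claim for some $k<n$. Let $(x,y)$ be a $(k+1)$-pair and put $N=N_{k+1}$. Each vertex of $E_y$ has been assigned a row $R^k_i$. By \eqref{join}, the index $i$ grows by one along every edge. Of two distinct vertices one is reachable from the other, so their indices differ. By $\Chain_k$, the indices $0$ and $N$ occur. Therefore $E_y$ is exactly a path $y_0\to\dots\to y_N$ with $R_k(y_i)=R^k_i$. Let $t_i$ be the tile in the label of $y_i$. By $\Row_{k+1}$, the sequence $t_0,\dots,t_{N-1}$ is a row of level $k+1$. We take it as $R_{k+1}(y)$. The tails of edges are $y_0,\dots,y_{N-1}$, so $\ini_{k+1}$ and $\fin_{k+1}$ have the required meaning.

For $i<N$, consider the vertices $x'$ of $E_x$ with $u_k(x')=\up(R^k_i)$. By \eqref{join} these are exactly the vertices that join $(y_i,y_{i+1})$, so there is at least one. The parent phase of such an $x'$ is $\ph(x)$, and that of $y_i$ is $\ph(y)$. By \eqref{phase} and compatibility, the colour in the label of $x'$ is $\bo(t_i)$ if $\ph(x)=\ph(y)$, and $\up(t_i)$ otherwise. So all these vertices have the same colour, and we take it as letter $i$ of $u_{k+1}(x)$. This definition does not refer to $y$, so it works for all $(k+1)$-pairs containing $x$. The claim is proved.

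Finally, $E_{y^*}$ has a tail satisfying $\ini_n$ and a head satisfying $\fin_n$. The former is not the head of any edge, so there is a path from it to the latter. By \eqref{join}, the rows of level $n$ along this path form a stack.
\end{proof}

\begin{lemma}
If $T$ has a stack of width $N_n$, then $\Loops_n\to\neg\Chain_n$ has no Lyndon interpolant in $L$.
\end{lemma}
\begin{proof}
Let $R^n_0,\dots,R^n_{m_n}$ be a shortest stack. Then $m_n\ge2$ and only its first row is initial. For $k<n$ put $m_k=N_{k+1}$.

The model has \emph{left points} $(k,u,a)$ and \emph{right points} $(k,R,b)$. Here $k\le n$, $u$ is a word and $R$ a row of level $k$, $a$ is a left label and $b$ a right label. For $k=0$ we require $u=\ph(a)$ and $R=R^0_{\ph(b)}$. There are two more points $x^*,y^*$, at which all variables are false. At $(k,u,a)$ only $p_a$ is true. At $(k,R,b)$ the true variables are $q_b$ and the $p_a$ with $a$ compatible with $b$.

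Points of level $0$ have the empty digraph. A left point of level $k+1$, with phase $j$ and word $c_0\dots c_{m_k-1}$, has a loop at each of the points
\[
x_i=(k,\up(R^k_i),(i+1,j,c_i)),\qquad i<m_k.
\]
A right point of level $k+1$, with phase $j$ and row $t_0\dots t_{m_k-1}$, has the path through the points
\[
y_i=(k,R^k_i,(i,j,t_i)),\qquad i\le m_k,
\]
where $t_{m_k}$ is arbitrary. Phases are read modulo $5$. The digraphs of $x^*$ and $y^*$ are given by the same two expressions with $k=n$ and $j=0$, where all $t_i$ are one fixed tile and all $c_i$ are its bottom colour. This is an $L$-model.

By induction on $k$, left points of level $k$ satisfy $\lambda_k$, right points $(k,R,b)$ satisfy $\rho_k$, and the latter satisfy $\ini_k$ or $\fin_k$ exactly when $R$ is initial or final. The last two conjuncts of $\Loops_k$ hold because $x_0$ and $x_1$ have phases $1$ and $2$. In the same way $x^*\models\Loops_n$ and $y^*\models\Chain_n$.

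Let $Z$ contain $(x^*,y^*)$ and the pairs $((k,u,a),(k,R,b))$ such that $a$ and $b$ are compatible, and $u$ is $\bo(R)$ if their phases are equal and $\up(R)$ otherwise. If $(x,y)\in Z$ is not of level $0$, the definition of compatibility gives $(x_i,y_i)\in Z$ and $(x_i,y_{i+1})\in Z$ for their vertices, for all $i<m_k$. So $Z$ matches the loop $(x_i,x_i)$ with the edge $(y_i,y_{i+1})$, and this matching covers all edges on both sides.

Now a simultaneous induction shows, for all $(x,y)\in Z$, that the truth of $\theta$ passes from $x$ to $y$ if $\theta$ is a $\sigma$-formula, and from $y$ to $x$ if $\neg\theta$ is one. For variables this is compatibility. Let $\alpha\tr\alpha'$ be a $\sigma$-formula true at $x$, so that $\neg\alpha$ and $\alpha'$ are $\sigma$-formulas. If $y_i\models\alpha$ for some $i<m_k$, then $x_i\models\alpha$, so $x_i\models\alpha'$, so $y_{i+1}\models\alpha'$. The other direction is symmetric, and at level $0$ all conditionals are true. A formula headed by any other modal connective has the same value at all points, as that connective is idle everywhere. Thus every $\sigma$-consequence of $\Loops_n$ holds at $y^*$, and none implies $\neg\Chain_n$.
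\end{proof}

\subsection{Uniform interpolants}
Let $T$ be a set of at least two tiles. Write $t\to_1t'$ if $t'$ fits to the right of $t$, and $t\to_2t'$ if it fits above $t$. Choose satisfiable formulas $\tau_t$, for $t\in T$, of depth $0$ and polynomial length, of which exactly one is true under each assignment. Let $P$ be the set of their variables, and put
\[
\Tile_T=\bigwedge_{i=1,2}\ \bigwedge_{t\in T}H_i\Big(\tau_t,\bigvee_{t\to_it'}\tau_{t'}\Big).
\]

\begin{lemma}\label{Square}
Let $w\models\Tile_T$ in a finite $\LG$-model, and let $S(X_i,X_{i+1})$ hold at $w$ for $i<m-1$. Then the $m\times m$ square is tiled by placing at $(i,j)$ the tile $t$ with $\varepsilon_w(X_i,X_j)\models\tau_t$.
\end{lemma}
\begin{proof}
The two axioms $(G4)$ give the horizontal and the vertical matching.
\end{proof}

\begin{lemma}\label{Refine}
Let $M$ be a finite $\LG$-model. Suppose that $T$ tiles the plane, or that $S$ is empty at all points of $M$. Then some $\LG$-model in which $\Tile_T$ holds everywhere has a morphism onto $M$ that preserves the variables outside $P$.
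\end{lemma}
\begin{proof}
Let $f:\mathbb N^2\to T$ be a tiling in the first case and any function in the second. Let $W$ be the domain of $M$, let $\pi:W\times T\to W$ be the projection, and put $\iota(v)=(v,t_0)$ for a fixed $t_0\in T$. At $(w,t)$, interpret all connectives other than $\sel,H_1,H_2$ as in $\iota_*\cN_w$. Using the selection function and the rank at $w$, take the selection function
\[
\varepsilon(X,Y)=\big(\varepsilon_w(\iota^{-1}X,\iota^{-1}Y),\ f(\rk(\iota^{-1}X),\rk(\iota^{-1}Y))\big).
\]
Let $H_i$ consist of the \emph{old} pairs $(\pi^{-1}X,\pi^{-1}Y)$ with $(X,Y)\in\cN_w^{H_i}$, and the \emph{new} pairs $(W\times\{t'\},\,W\times\{t'':t'\to_it''\})$ for $t'\in T$.

The axioms without $\sel$ hold because $\iota_*\cN_w$ is admissible, and $(G3)$ holds by construction. For old pairs $(G4)$ is inherited from $w$. For new pairs it holds in the first case because $S$ raises the rank by one and $f$ is a tiling, and in the second case because $S$ is empty.

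As $|T|\ge2$, no set $W\times\{t'\}$ is a preimage under $\pi$. Together with $\pi\iota=\mathrm{id}$, this shows that $\pi$ is a morphism. Pull back the valuation of the variables outside $P$, and make each $\tau_t$ true exactly on $W\times\{t\}$. The new pairs then verify $\Tile_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MainLower}$(iii)$]
Tileability of the plane is $\Pi^0_1$-complete \cite{Berger}. A uniform interpolant of $\Tile_T$ for $P$ has no variables, so it is the same as a uniform Lyndon interpolant for $(P,P)$. We show that one exists iff $T$ tiles the plane.

Suppose that $T$ tiles the plane, and let $\psi$ be a non-theorem without variables from $P$. It fails in a finite model, so by Lemma \ref{Refine} it does not follow from $\Tile_T$. Hence $\top$ is a uniform interpolant.

Suppose that $T$ does not tile the plane. By compactness it does not tile the $m\times m$ square for some $m\ge2$. Put $\chi=\bigwedge_{i<m-1}S(z_i,z_{i+1})$, with variables $z_i\notin P$. By Lemma \ref{Square} and the finite model property, $\LG\vdash\Tile_T\to\neg\chi$. A uniform interpolant would thus be a formula $\theta$ without variables such that $\Tile_T\to\theta$ and $\theta\to\neg\chi$ are derivable.

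Let $M_1$ have the domain $\{0,\dots,m-1\}$. At every point, let $X\prec Y$ mean $|X|<|Y|$ and let $S(X,Y)$ mean $|Y|=|X|+1$. With $z_i$ true on $\{j:j<i\}$, this is a $\LG$-model in which $\chi$ holds. All its points have the same local structure, so it has a morphism onto a one-point $\LG$-model $M_0$. As $m\ge2$, the relation $S$ is empty in $M_0$. By Lemma \ref{Refine}, a model of $\Tile_T$ also has a morphism onto $M_0$. So $\theta$ is both false and true in $M_0$, a contradiction.
\end{proof}

\subsection{Craig interpolants}
Fix a problem in $\NE$ and a machine for it all of whose computations halt within the time bound. Apply the usual encoding of computations by tilings with a prescribed corner tile \cite{vEB}, where accepting configurations repeat forever and rejecting ones have no successor. From an input we obtain in polynomial time a unary $n\ge1$, a set $T$ of at least two tiles, and $t_0\in T$, with the following property. Put $N=2^{2^n-1}$. If the input is accepted, $T$ tiles $\mathbb N^2$ with $t_0$ at $(0,0)$. If not, $T$ does not tile the $2^N\times2^N$ square with $t_0$ at $(0,0)$.

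Take variables $b,c$ and $s_l,u_l$ for $1\le l\le n$, all outside $P$. We read $\bar s$ and $\bar u$ as binary numbers below $2^n$. For a point $w$, let $\ind(w)$ be the value of $\bar u$ at $w$. Let $\num(w)<2^{2^n}$ be the number whose binary digit $j$ is $1$ iff $w\models\Diamond(b\wedge\text{``$\bar s=j$''})$. Put
\[
\mathsf{down}=\bigwedge_l\big((u_l\to\neg\Diamond\neg u_l)\wedge(\neg u_l\to\neg\Diamond u_l)\big),\qquad
\bit=\Diamond\Big(b\wedge\bigwedge_l(s_l\leftrightarrow u_l)\Big).
\]
If $w\models\mathsf{down}$, then $w\models\bit$ iff digit $\ind(w)$ of $\num(w)$ is $1$. The formula $\phi$ says that every quadruple $(w_1,w_2,w_3,w_4)$ satisfies:
\begin{enumerate}
\item $w_1$ and $w_2$ satisfy $\mathsf{down}$;
\item $\ind(w_2)=\ind(w_1)$, and $\ind(w_3)=\ind(w_1)+1$ modulo $2^n$;
\item $w_2\models\bit$ iff $w_1\models\bit\oplus c$;
\item if $\ind(w_1)=0$, then $w_1\models c$;
\item if $\ind(w_1)<2^n-1$, then $w_3\models c$ iff $w_1\models\bit\wedge c$, and if $\ind(w_1)=2^n-1$, then $w_1\not\models\bit\wedge c$.
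\end{enumerate}
Each condition is a conjunction of $O(n)$ formulas $\neg Q(\alpha_1,\dots,\alpha_4)$ of polynomial length. Let $\psi$ be the negation of
\[
\flag(r)\wedge\edge(\neg\Diamond b,\top)\wedge\edge\big(\top,\Diamond(b\wedge s_1\wedge\dots\wedge s_n)\big)\wedge\Tile_T\wedge\sel(\bot,\bot,\tau_{t_0}),
\]
where $r$ is a further variable. The Craig vocabulary $\sigma$ of $\phi\to\psi$ consists of $b$ and $\bar s$. The next two lemmas prove Theorem \ref{MainLower}$(i)$.

\begin{lemma}
If $\phi\to\psi$ has no Craig interpolant in $\LG$, then $T$ tiles the $2^N\times2^N$ square with $t_0$ at $(0,0)$.
\end{lemma}
\begin{proof}
Take a finite model with points $x,y$ as in Theorem \ref{Alternative}$(b)$, and let $\sim$ relate the points that satisfy the same $\sigma$-formulas. Related points have the same value of $\num$. Since $\sim$ is a $\sigma$-congruence, every quadruple at $x$ is related componentwise to one at $y$, and conversely. By $(G6)$ the quadruples at $y$ have the form $(v,v',v,v')$. So every quadruple at $x$ has $w_1\sim w_3$ and $w_2\sim w_4$.

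Let $(v,v')$ be a $Q$-edge at $y$, and take a related $Q$-edge $(v_0,v_0')$ at $x$. By $(G5)$ it starts an infinite sequence in which each $(v_i,v_i',v_{i+1},v_{i+1}')$ is a quadruple at $x$. Then $v_i\sim v$ and $v_i'\sim v'$ for all $i$. By condition 2, there are $2^n$ consecutive pairs with $\ind=0,1,\dots,2^n-1$. On these, conditions 1 and 3--5 describe binary addition of one, with carry $c$ and without overflow. Hence $\num(v')=\num(v)+1$.

As $y\not\models\psi$, some $Q$-edge at $y$ starts at the number $0$, and some ends at a number at least $N$. For $l<N$ apply $(G7)$ to the set $C_l=\{w:\num(w)\le l\}$. It yields a $Q$-edge at $y$ from the number $l$ to the number $l+1$.

For $m<2^N$ let $X_m$ be the set of points $w$ such that digit $\num(w)$ of $m$ is $1$. If $m<2^N-1$ and $l$ is the position of the lowest zero digit of $m$, then $l<N$, and $m+1$ arises from $m$ by flipping the digits up to $l$. So $\inc(X_m,X_{m+1},C_l)$ holds at $y$, and $(G8)$ gives $S(X_m,X_{m+1})$. Lemma \ref{Square} provides the tiling. Its corner is $t_0$, because $X_0=\varnothing$ and $y\models\sel(\bot,\bot,\tau_{t_0})$.
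\end{proof}

\begin{lemma}
If there is a tiling $f:\mathbb N^2\to T$ with $f(0,0)=t_0$, then $\phi\to\psi$ has no Craig interpolant in $\LG$.
\end{lemma}
\begin{proof}
We build a model with the following points, where $i,j<2^n$ and $m\le N$. Variables that are not mentioned are false.
\begin{itemize}
\item Points $o_t$ for $t\in T$, with the variables in $P$ set so that $\tau_t$ holds, and a point $o'$ at which $r$ is true. Idle components use $o=o_{t_0}$.
\item Points $e_{j,i}$ at which $b$ is true, $\bar s=j$ and $\bar u=i$.
\item Points $x_{m,i}$ at which $\bar u=i$, and $c$ is true iff all digits of $m$ below position $i$ are $1$. Their quadruples are the $(e_{j,i},e_{j,i},e_{j,i},e_{j,i})$ such that digit $j$ of $m$ is $1$.
\item Points $y_m$ with the same quadruples as $x_{m,0}$.
\item Two points $x$ and $y$.
\end{itemize}
For a set $X$ of points, put $\nu(X)=\sum\{2^m:m<N,\ y_m\in X\}$. At both $x$ and $y$, let $X\prec Y$ mean $\nu(X)<\nu(Y)$, let $S(X,Y)$ mean $\nu(Y)=\nu(X)+1$, and put $\varepsilon(X,Y)=o_{f(\nu(X),\nu(Y))}$. At both, let $H_k(X,Y)$ mean that $o_t\in X$ and $t\to_kt'$ always imply $o_{t'}\in Y$. The quadruples are, for $m<N$ and $i$ modulo $2^n$,
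\[
(x_{m,i},x_{m+1,i},x_{m,i+1},x_{m+1,i+1})\ \text{ at }x,\qquad (y_m,y_{m+1},y_m,y_{m+1})\ \text{ at }y.
\]
At $y$, let $\flag$ hold of the sets that contain $o'$ but not $o$. Elsewhere it is empty.

Axioms $(G1)$--$(G5)$ hold at all points, where $(G4)$ uses that $f$ is a tiling. Axioms $(G6)$--$(G8)$ matter only at $y$. There $(G6)$ and $(G7)$ are clear, since the $Q$-edges form the path $y_0\to\dots\to y_N$. Suppose that $\inc(X,Y,C)$ holds at $y$. Then $C$ meets this path in a segment $y_0,\dots,y_l$ with $l<N$, the set $X$ contains $y_0,\dots,y_{l-1}$ but not $y_l$, and on $y_0,\dots,y_{N-1}$ the sets $X$ and $Y$ differ exactly in that segment. So $\nu(Y)=\nu(X)+1$, which proves $(G8)$.

We have $\num(x_{m,i})=\num(y_m)=m$ and $\ind(x_{m,i})=i$. From this and the definitions, $x\models\phi$ and $y\not\models\psi$. Consider the partition into the classes
\[
\{x,y\},\qquad\{o'\}\cup\{o_t:t\in T\},\qquad\{e_{j,i}:i<2^n\},\qquad\{y_m\}\cup\{x_{m,i}:i<2^n\},
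\]
with one class of the third form for each $j$ and one of the fourth for each $m$. Points in one class agree on $b$ and $\bar s$, and their quadruples agree up to the partition. No union of classes satisfies $\flag$. All other components of their local structures are identical. So the partition is a $\sigma$-congruence. Hence $x$ and $y$ satisfy the same $\sigma$-formulas, and there is no Craig interpolant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AIJ} A. Akbar Tabatabai, R. Iemhoff and R. Jalali. Uniform Lyndon interpolation for basic non-normal modal and conditional logics. arXiv:2208.05202, 2022.
\bibitem{Artale} A. Artale, J. C. Jung, A. Mazzullo, A. Ozaki and F. Wolter. Living without Beth and Craig: definitions and interpolants in description and modal logics with nominals and role inclusions. \emph{ACM Transactions on Computational Logic} 24, 2023.
\bibitem{Berger} R. Berger. The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society} 66, 1966.
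\bibitem{Chellas} B. F. Chellas. \emph{Modal Logic: An Introduction}. Cambridge University Press, 1980.
\bibitem{Chlebus} B. S. Chlebus. Domino-tiling games. \emph{Journal of Computer and System Sciences} 32, 1986.
\bibitem{Dvorkin} L. Dvorkin. Monotonicity versus positivity in modal logics. arXiv:2602.02837, 2026.
\bibitem{vEB} P. van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.
\bibitem{JKW} J. C. Jung, J. Ko{\l}odziejski and F. Wolter. Computation and size of interpolants for hybrid modal logics. arXiv:2602.15821, 2026.
\bibitem{JW} J. C. Jung and F. Wolter. Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments. In \emph{LICS}, 2021.
\bibitem{Kurahashi} T. Kurahashi. Uniform Lyndon interpolation property in propositional modal logics. \emph{Archive for Mathematical Logic} 59, 2020.
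\bibitem{KdR} N. Kurtonina and M. de Rijke. Simulating without negation. \emph{Journal of Logic and Computation} 7, 1997.
\bibitem{KWZ} A. Kurucz, F. Wolter and M. Zakharyaschev. A non-uniform view of Craig interpolation in modal logics with linear frames. arXiv:2312.05929, 2023.
\bibitem{KWZsurvey} A. Kurucz, F. Wolter and M. Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805, 2025.
\bibitem{Lewis} D. Lewis. Intensional logics without iterative axioms. \emph{Journal of Philosophical Logic} 3, 1974.
\bibitem{Pattinson} D. Pattinson. The logic of exact covers: completeness and uniform interpolation. In \emph{LICS}, 2013.
\bibitem{Pitts} A. M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. \emph{Journal of Symbolic Logic} 57, 1992.
\bibitem{SV} L. Santocanale and Y. Venema. Uniform interpolation for monotone modal logic. In \emph{Advances in Modal Logic} 8, 2010.
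\bibitem{Schmitz} S. Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Transactions on Computation Theory} 8, 2016.
\bibitem{SSP} F. Seifan, L. Schr\"oder and D. Pattinson. Uniform interpolation in coalgebraic modal logic. In \emph{CALCO}, 2017.
\bibitem{Stockmeyer} L. J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{Vardi} M. Y. Vardi. On the complexity of epistemic reasoning. In \emph{LICS}, 1989.
\end{thebibliography}

\end{document}
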